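\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{remark}[equation]{Remark}
\newtheorem{physics}[equation]{Physics}
\newtheorem{notation}[equation]{Notation}
\renewcommand\qedsymbol{$\blacksquare$}
\newcommand\define[1]{\emph{\textbf{#1}}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\mC}{\mathcal C}
\newcommand{\mE}{\mathcal E}
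\newcommand{\mI}{\mathcal I}
\newcommand{\mM}{\mathcal M}
\newcommand{\sD}{\mathsf D}
\newcommand{\sF}{\mathsf F}
\newcommand{\sG}{\mathsf G}
\newcommand{\sK}{\mathsf K}
\newcommand{\sN}{\mathsf N}
\newcommand{\sO}{\mathsf O}
\newcommand{\sP}{\mathsf P}
\newcommand{\st}{\mathsf t}
\newcommand{\Oh}{\mathsf O^{\mathrm h}}
\newcommand{\w}{\omega}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Hinf}{H_{\mathrm{inf}}}
\newcommand{\Hlin}{H_{\mathrm{lin}}}
\newcommand{\HH}{\mathbb H}
\newcommand\blfootnote[1]{\begingroup\renewcommand\thefootnote{}\footnote{#1}\addtocounter{footnote}{-1}\endgroup}

\title{Von~Neumann entropy and the information cohomology\\ of finite quantum systems with ancillas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\emergencystretch 2em
\maketitle

\begin{abstract}
Parzygnat characterized the change of von~Neumann entropy among continuous orthogonally affine functors. Such functors are the $1$-cocycles of a non-commutative analogue of the information complex of Baudot and Bennequin. We compute its cohomology in every degree, for every diagram of finite-dimensional $C^*$-algebras to which ancillas can be adjoined. Each class is uniquely the sum of the class of an expectation value and the class of a weighted entropy change. For the category of all finite-dimensional $C^*$-algebras, and for the finite regions of an infinite system of qubits, entropy spans the cohomology in degree one and all higher cohomology vanishes. Cochains are assumed continuous in the state, with no unitary invariance and no regularity in the morphisms. The main tool is a version of Gleason's theorem in every degree, for continuous cocycles that extend over a large ancilla.
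\blfootnote{\emph{2020 Mathematics Subject Classification.} 81P17, 18G90 (Primary); 46L53, 81P10, 94A17 (Secondary).}
\blfootnote{\emph{Key words and phrases.} Ancilla, cohomology of categories, Gleason's theorem, information cohomology, orthogonal affinity, quantum entropy}
\end{abstract}

\tableofcontents

\section{Introduction and outline}

Baez, Fritz, and Leinster characterized the loss of Shannon entropy as a functor from finite probability spaces to the non-negative real numbers~\cite{BFL}. Parzygnat found the quantum counterpart~\cite{Pa}. He considered functors that assign a real number $H_f(\w)$ to a $*$-homomorphism $f:\mB\to\mA$ of finite-dimensional $C^*$-algebras and a state $\w$ on $\mA$. His axioms are continuity in $\w$, a normalization, and \emph{orthogonal affinity}: $H_f$ is affine on mixtures of two states whose pullbacks to $\mB$ have orthogonal supports. They force $H_f(\w)$ to be a multiple of the entropy change $S(\w)-S(\w\circ f)$.

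A functor to the additive group of real numbers is a $1$-cocycle. Baudot and Bennequin built a cohomology theory in which Shannon entropy spans degree one~\cite{BaBe}, and higher classes of their theory have been conjectured to give new information quantities of polylogarithmic type (see~\cite{Ba19}). How the functorial characterization relates to this theory is left open at the end of~\cite{Pa}.

Orthogonal affinity makes sense in every degree. An $n$-cochain assigns a real number to a chain $\mA_0\to\cdots\to\mA_n$ and a state on $\mA_n$. We require it to be continuous in the state and affine on mixtures of states that are orthogonal on $\mA_0$. These cochains form a complex whose $1$-cocycles are exactly Parzygnat's functors, before normalization. The chains may be drawn from any diagram $\mA$ of algebras, and we write $\Hinf^*(\mA)$ for the cohomology. Its higher degrees measure whether quantum systems carry invariants that obey higher chain rules and do not come from entropy.

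Two obstacles stand in the way of computing it. First, a classical state splits canonically along $\mA_0$. A quantum state may have no orthogonal decomposition along $\mA_0$, or a whole manifold of them, and the set of decompositions jumps as the state varies. Second, the axioms impose no regularity in the morphisms. One therefore cannot average a cocycle over unitary changes of the chain. In degree one this is harmless, because a functor is a difference of functions of states, but that argument is special to degree one.

There are two evident sources of cocycles. Expectation values $\w(a)$ of observables $a\in\mA_n$ that depend on the chain form a subcomplex. Its cohomology $\Hlin^*(\mA)$ is the derived limit of the diagram of observables, and it is a matter of linear algebra. Next, let $b$ be such a linear cocycle of degree $n-1$. Evaluate it on $\mA_0\to\cdots\to\mA_{n-1}$, let $f:\mA_{n-1}\to\mA_n$ be the last arrow, and let $\rho$ and $\sigma$ be the densities of $\w$ and $\w\circ f$. Then the weighted entropy change
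\begin{equation}\label{eq:weighted}
\Delta S^b(\mA_0\to\cdots\to\mA_n;\w):=-\tr\big(f(b)\,\rho\log\rho\big)+\tr\big(b\,\sigma\log\sigma\big)
\end{equation}
is an $n$-cocycle. Our main result says that there is nothing else, provided that the systems in the diagram can be coupled to large ancillas (Definition~\ref{def:ancillas}).

\begin{theorem}[Information cohomology in all degrees (Theorem~\ref{thm:main} in body)]
Let $\mA$ be a diagram of finite-dimensional $C^*$-algebras that has ancillas. For every $n\ge0$, the map
\[
\Hlin^n(\mA)\oplus\Hlin^{n-1}(\mA)\longrightarrow\Hinf^n(\mA),\qquad([a],[b])\longmapsto[a+\Delta S^b]
\]
is an isomorphism, where $\Hlin^{-1}(\mA):=0$.
\end{theorem}

For the category of all finite-dimensional $C^*$-algebras, this gives $\Hinf^0=\Hinf^1=\R$ and $\Hinf^n=0$ for all $n\ge2$. Parzygnat's theorem follows from the case $n=1$. The answer is the same for the finite regions of an infinite system of qubits, although that diagram has no classical registers and no non-trivial automorphisms. Higher classes do appear when the system has topology. If countably many qubits sit at each vertex of a finite simplicial complex $X$, and regions are non-empty and lie over simplices, the cohomology is that of $X\times S^1$.

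Section~\ref{sec:states} defines the complex and shows how ancillas make cohomology vanish. Section~\ref{sec:cubes} resolves the condition of additivity by a cubical complex. Section~\ref{sec:gleason} is the analytic core. It proves that the higher cohomology of this cubical complex is killed by an ancilla, by an argument that in degree zero gives a form of Gleason's theorem. Section~\ref{sec:main} proves the main theorem, derives its consequences, shows that the hypothesis on ancillas cannot be dropped, and compares the result with earlier work.

\section{States, diagrams, and information cohomology}\label{sec:states}

Throughout, $C^*$-algebras are non-zero and finite-dimensional, and $*$-homomorphisms are unital. We write $\mM_K$ for the $K\times K$ matrices, $\tr$ for the trace that equals $1$ on minimal projections, and $\eta(t):=-t\log t$.

\begin{definition}[Weights and orthogonal families]
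A \define{weight} on $\mA$ is a positive linear functional $\w=\tr(\rho_\w\,\cdot\,)$. Its \define{support} is the range projection of $\rho_\w$, and its \define{entropy} is $S(\w):=\tr\eta(\rho_\w)$. Given $f:\mB\to\mA$, a finite family $(\w_s)_{s\in J}$ of weights on $\mA$ is \define{$f$-orthogonal} iff the weights $\w_s\circ f$ have pairwise orthogonal supports.
\end{definition}

The $f$-orthogonal families form a closed cone, since the condition says that certain products of densities vanish. If $p$ is the support of $\w\circ f$, then $f(p)\rho_\w=\rho_\w$. Consequently, an $(f\circ k)$-orthogonal family is $f$-orthogonal, and the members of an $f$-orthogonal family have orthogonal supports in $\mA$.

\begin{definition}[Orthogonally affine functions]
For $f:\mB\to\mA$, let $\sD(f)$ be the space of continuous real functions $F$ on the states of $\mA$ such that
\begin{equation}\label{eq:affine}
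F\big(\lambda\w+(1-\lambda)\xi\big)=\lambda F(\w)+(1-\lambda)F(\xi)
\end{equation}
for all $f$-orthogonal pairs $(\w,\xi)$ and all $\lambda\in[0,1]$. We extend $F$ to weights by $F(t\w):=tF(\w)$ for $t\ge0$. Then~\eqref{eq:affine} says that $F$ is additive on $f$-orthogonal pairs.
\end{definition}

The spaces $\sD(f)$ are coefficients for the cohomology of categories in the sense of Baues and Wirsching~\cite{BW}.

\begin{definition}[Natural systems and their cohomology]
A \define{natural system} $\sN$ on a small category $\mI$ assigns a real vector space $\sN(g)$ to each morphism $g$, together with linear maps $\sN(g)\to\sN(hgk)$ that are functorial in $h$ and $k$. An \define{$n$-cochain} assigns to each chain $i_0\to\cdots\to i_n$, with composite $g$, an element $c(i_0,\dots,i_n)\in\sN(g)$. The arrows are suppressed from the notation. The differential is
\[
(\delta c)(i_0,\dots,i_{n+1}):=\sum_{k=0}^{n+1}(-1)^k\,c(i_0,\dots,\widehat{i_k},\dots,i_{n+1}),
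\]
where the first and last terms are transported by the structure maps. The complex is denoted by $C^*(\mI;\sN)$ and its cohomology by $H^*(\mI;\sN)$.
\end{definition}

\begin{definition}[Information cohomology and linear cohomology]
A \define{diagram} $\mA$ is a functor from a small category $\mI$ to $C^*$-algebras, written $\mA_g:\mA_i\to\mA_j$ on a morphism $g:i\to j$. The spaces $\sD(\mA_g)$ form a natural system, in which $F\in\sD(\mA_g)$ is sent to the function $\w\mapsto F(\w\circ\mA_h)$ in $\sD(\mA_{hgk})$. Its cohomology is the \define{information cohomology} $\Hinf^*(\mA)$. The functions $\w\mapsto\w(a)$, with $a\in\mA_j$ self-adjoint, form a subsystem. Its cohomology is the \define{linear cohomology} $\Hlin^*(\mA)$. We identify a linear cochain with the corresponding family of observables.
\end{definition}

In degree one, the cocycle equation reads $c_{hg}(\w)=c_h(\w)+c_g(\w\circ\mA_h)$. Thus $1$-cocycles are the continuous orthogonally affine functors of~\cite{Pa}.

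\begin{lemma}[Weighted entropy changes are cocycles]\label{lem:weighted}
Let $b$ be a linear $(n-1)$-cocycle. For a weight $\w$ on $\mA_{i_{n-1}}$, set
\[
S^b(i_0,\dots,i_{n-1};\w):=\tr\big(b(i_0,\dots,i_{n-1})\,\eta(\rho_\w)\big).
\]
Then $(-1)^{n-1}\delta S^b$ equals the cochain $\Delta S^b$ of~\eqref{eq:weighted}, and it is a cocycle in $C^n(\mI;\sD)$.
\end{lemma}

\begin{proof}
The formula follows from $\delta b=0$. The functions $S^b$ are continuous and additive on weights with orthogonal supports. Hence $\delta S^b$ is continuous and additive on pairs that are orthogonal on $\mA_{i_0}$. Moreover,
\begin{equation}\label{eq:scaling}
S^b(t\w)=t\,S^b(\w)+\eta(t)\,\w(b).
\end{equation}
The last term is annihilated by $\delta$, so $\delta S^b$ is homogeneous. Finally, $\delta^2=0$.
\end{proof}

\begin{definition}[Diagrams with ancillas]\label{def:ancillas}
A diagram $\mA$ \define{has ancillas} iff $\mI$ is the union of subcategories $\mI_1\subseteq\mI_2\subseteq\cdots$, on each of which $\dim\mA_i$ is bounded, such that for all $m,K\in\N$ there are the following data.
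\begin{enumerate}
\itemsep0pt
\item A functor $T:\mI_m\to\mI_{m'}$, for some $m'\ge m$, and a natural transformation $\nu_i:i\to Ti$ in $\mI_{m'}$.
\item A diagram $\mE$ of full matrix algebras on $\mI_m$ and a natural isomorphism $\mA_{Ti}\cong\mA_i\otimes\mE_i$ under which $\mA_{\nu_i}$ becomes $a\mapsto a\otimes1$.
\item Mutually orthogonal pure states $\psi^1_i,\dots,\psi^K_i$ on each $\mE_i$, with $\psi^s_j\circ\mE_g=\psi^s_i$ for all $g:i\to j$.
\end{enumerate}
\end{definition}

\begin{example}[Examples of diagrams with ancillas]\label{ex:diagrams}
\leavevmode
\begin{enumerate}[(a)]
\itemsep0pt
\item All $C^*$-algebras $\mM_{k_1}\oplus\cdots\oplus\mM_{k_r}$ and all $*$-homomorphisms. Filter by dimension, and let $T$ be the tensor product with $\mM_K$.
\item Fix a $C^*$-algebra $\mathcal R$. Take all $*$-homomorphisms from $\mathcal R$ to the algebras in~(a) as objects, and commuting triangles as morphisms. The same $T$ works.
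\item The finite subsets $I\subset\N$, ordered by inclusion, with $\mA_I:=\mM_2^{\otimes I}$. Let $\mI_m$ consist of the subsets of $\{1,\dots,m\}$, and set $TI:=I\cup\{m+1,\dots,m+K\}$.
\item Let $X$ be a finite simplicial complex with vertex set $X_0$. Take the non-empty finite sets $I\subset X_0\times\N$ whose projection $\bar I\subseteq X_0$ is a simplex, again with $\mA_I:=\mM_2^{\otimes I}$. For $I\subseteq X_0\times\{1,\dots,m\}$, set $TI:=I\cup(\bar I\times\{m+1,\dots,m+K\})$. Let $\psi^s_I$ be the product, over the vertices in $\bar I$, of the $s$-th computational basis state.
\end{enumerate}
\end{example}

Ancillas enter the proof only through the following lemma.

\begin{lemma}[Coefficients killed by ancillas have no cohomology]\label{lem:ancilla}
Let $\sN$ be a natural system on $\mI=\bigcup_m\mI_m$. Suppose that for each $m$ there are $T$ and $\nu$ as in item~1 of Definition~\ref{def:ancillas}, and linear maps $r:\sN(\nu_jg)\to\sN(g)$, natural in the morphism $g:i\to j$ of $\mI_m$, such that
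\[
\sN(g)\to\sN(\nu_jg)\xrightarrow{r}\sN(g)\ \text{ is the identity}\quad\text{and}\quad\sN(Tg)\to\sN(\nu_jg)\xrightarrow{r}\sN(g)\ \text{ is zero}.
\]
(The second map uses $\nu_jg=Tg\circ\nu_i$.) Then $H^*(\mI;\sN)=0$.
\end{lemma}

\begin{proof}
For an $n$-cochain $c$ on $\mI_{m'}$, define an $(n-1)$-cochain on $\mI_m$ by the prism formula
\[
(Pc)(i_0,\dots,i_{n-1}):=\sum_{k=0}^{n-1}(-1)^k\,r\,c(i_0,\dots,i_k,Ti_k,\dots,Ti_{n-1}).
\]
In $\delta Pc+P\delta c$, all terms cancel except for $r\,c(Ti_0,\dots,Ti_n)-r\,c(i_0,\dots,i_n)$, which equals $-c(i_0,\dots,i_n)$. So, after passing to a subsequence, every cocycle on $\mI_{m+1}$ restricts to a coboundary on $\mI_m$.

Now let $c$ be a cocycle on $\mI$, and choose a primitive $b_m$ on each $\mI_m$. The difference $b_{m+1}-b_m$ is a cocycle on $\mI_m$, so it equals some $\delta e$ on $\mI_{m-1}$. Extend $e$ by zero and replace $b_{m+1}$ with $b_{m+1}-\delta e$. Doing this inductively makes the sequence $b_m$ eventually constant on each chain. Its limit is a primitive of $c$.
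\end{proof}

\section{Cubical complexes and additivity}\label{sec:cubes}

Additive functions form the kernel of the operator $F\mapsto F(\w+\xi)-F(\w)-F(\xi)$. We continue this operator to a complex. The construction is a variant of the cubical complex of Eilenberg and Mac~Lane~\cite{EM}, as in~\cite{JM}, and it uses Segal's way of encoding sums~\cite{Se}. The three lemmas of this section are standard (see~\cite{JM,Pi}). We include their proofs because the explicit homotopies will be needed.

\begin{definition}[$\Gamma$-modules]
Let $\Gamma$ be the category of finite sets and partially defined maps. A \define{$\Gamma$-module} is a contravariant functor $\sF$ from $\Gamma$ to real vector spaces with $\sF(\varnothing)=0$.
\end{definition}

\begin{example}[Functions of families of weights]\label{ex:modules}
A partial map $\theta:J\to J'$ sends a family $x=(\w_s)_{s\in J}$ to the family $\theta_*x$ of its sums over the fibres of $\theta$. This operation preserves $f$-orthogonality. With $(\theta^*c)(x):=c(\theta_*x)$, we obtain the following $\Gamma$-modules for each $f:\mB\to\mA$.
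\begin{enumerate}[(a)]
\itemsep0pt
\item $\sP_f(J)=\sP_\mA(J)$ consists of the continuous functions on all $J$-indexed families of weights on $\mA$ that vanish at the zero family.
\item $\sO_f(J)$ consists of the continuous functions on $f$-orthogonal families that vanish at the zero family.
\item $\Oh_f(J)\subseteq\sO_f(J)$ consists of the homogeneous ones, meaning $c(tx)=tc(x)$ for $t\ge0$. It is a Banach space under the supremum over the compact set of families whose sum is a state.
\end{enumerate}
We also need, for $m\ge1$, the module $\st_m(J)$ of real functions on $J^m$. Here $(\theta^*c)(\sigma)$ is $c(\theta\sigma)$ if $\theta$ is defined on every entry of $\sigma$, and it is $0$ otherwise.
\end{example}

\begin{definition}[The cubical complex]
Let $Q^q\sF\subseteq\sF(\{0,1\}^q)$ consist of the elements that vanish on every family supported in a facet of the cube. For a family $x$ indexed by $\{0,1\}^{q+1}$, let $x_{k,0}$ and $x_{k,1}$ be its restrictions to the two facets on which the $k$-th coordinate is constant. Set
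\[
(dc)(x):=\sum_{k=1}^{q+1}(-1)^{k-1}\big(c(x_{k,0}+x_{k,1})-c(x_{k,0})-c(x_{k,1})\big).
\]
All operations here are induced by partial maps, so the definition applies to every $\Gamma$-module. The cohomology of $(Q^*\sF,d)$ is denoted by $\pi^*\sF$.
\end{definition}

Operations in different coordinates commute, which gives $d^2=0$ and $dQ^q\subseteq Q^{q+1}$. If $\theta_{k,\epsilon}$ is the identity map of the cube restricted to a facet, then $Q^q\sF$ is the image of the idempotent
\begin{equation}\label{eq:idempotent}
\prod_{k=1}^q\big(1-\theta_{k,0}^*-\theta_{k,1}^*\big).
\end{equation}
Hence $Q^*$ is exact and commutes with products. The space $\pi^0\sF$ consists of the additive elements. In particular, $\pi^0\Oh_f=\sD(f)$.

\begin{lemma}[Pullbacks are additive up to homotopy]\label{lem:additive}
Consider two modules of functions of families of weights, as in Example~\ref{ex:modules}. Let $\varphi$ and $\chi$ be positive linear maps on weights. Suppose that, whenever $x$ is in the domain of the first module, the family $(\varphi x,\chi x)$ indexed by $\{0,1\}\times J$ is in the domain of the second. Then $(hc)(x):=c(\varphi x,\chi x)$ satisfies
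\[
dh+hd=(\varphi+\chi)^*-\varphi^*-\chi^*.
\]
\end{lemma}

\begin{proof}
If $x$ is supported in a facet, so is $(\varphi x,\chi x)$. Thus $h$ maps $Q^{q+1}$ to $Q^q$. In $(dc)(\varphi x,\chi x)$, the term $k=1$ is the right-hand side, and the other terms add up to $-(dhc)(x)$.
\end{proof}

\begin{lemma}[Functions of finitely many atoms]\label{lem:atoms}
For $m,q\ge1$, every cocycle in $Q^q\st_m$ has a primitive whose supremum norm is no larger than its own. The same holds for functions with values in a normed space.
\end{lemma}

\begin{proof}
We have $Q^q\st_1=0$, because every vertex lies in a facet. For $m\ge2$, set
\[
(hc)(\sigma_1,\dots,\sigma_m):=c\big((0,\sigma_1),(1,\sigma_2),\dots,(1,\sigma_m)\big).
\]
Restricting to either facet in the first coordinate loses an entry, and so contributes $0$. The calculation of Lemma~\ref{lem:additive} therefore gives $dh+hd=\id$.
\end{proof}

A $\Gamma$-module also has a \define{Hochschild complex} $n\mapsto\sF(\{1,\dots,n\})$, with differential
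\[
(\partial c)(x_1,\dots,x_{n+1}):=c(x_2,\dots,x_{n+1})+\sum_{k=1}^n(-1)^kc(\dots,x_k+x_{k+1},\dots)+(-1)^{n+1}c(x_1,\dots,x_n).
\]

\begin{lemma}[Comparison with the Hochschild complex]\label{lem:hochschild}
The space $\pi^q\sF$ is isomorphic to a direct summand of the Hochschild cohomology of $\sF$ in degree $q+1$.
\end{lemma}

\begin{proof}
In degree $n$, let $\mathrm{sh}$ be the signed sum of all $(p,n-p)$-shuffles for $0\le p\le n$. This operator commutes with $\partial$~\cite{Barr,GS,Lo}. It comes from the group algebra of the symmetric group, so the projection onto its generalized eigenspace for the eigenvalue $2$ is a polynomial in $\mathrm{sh}$ that does not depend on $\sF$. These eigenspaces form a direct summand of the Hochschild complex that is exact in $\sF$ and commutes with products. Write $\widetilde\pi^q\sF$ for its cohomology in degree $q+1$. Since $\mathrm{sh}=2$ in degree one, $\widetilde\pi^0=\pi^0$.

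For a finite set $J$, let $\mathsf I_J(J')$ be the space of functions on the partial maps $J\to J'$ that vanish on the empty map. This module is the direct sum, over non-empty $R\subseteq J$, of copies of $\st_{|R|}$. Hence $\pi^q\mathsf I_J=0$ for $q\ge1$. Its Hochschild complex is the reduced simplicial cochain complex of the torus $(\Delta^1/\partial\Delta^1)^J$. The $n$-th homology of this torus is spanned by the antisymmetrized bijections from $n$-element subsets of $J$ onto $\{1,\dots,n\}$. On these cycles, $\mathrm{sh}$ acts by $\sum_p\binom np=2^n$. Hence $\widetilde\pi^q\mathsf I_J=0$ for $q\ge1$ as well.

A linear functional $\ell$ on $\sF(J)$ defines a morphism $\sF\to\mathsf I_J$ by $c\mapsto(\theta\mapsto\ell(\theta^*c))$. So every $\Gamma$-module embeds in a product of modules $\mathsf I_J$, and dimension shifting gives $\pi^q\cong\widetilde\pi^q$.
\end{proof}

\begin{proposition}[Unrestricted sums of weights]\label{prop:cone}
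The space $\pi^0\sP_\mA$ consists of the functions $\w\mapsto\w(a)$ with $a\in\mA$ self-adjoint, and $\pi^q\sP_\mA=0$ for $q\ge1$.
\end{proposition}

\begin{proof}
The first claim holds because a continuous additive function on a convex cone is linear. For the second, begin with $\mA=\C$. By Lemma~\ref{lem:hochschild}, it suffices to show that a continuous Hochschild cocycle $c$ on $\R_{\ge0}^n$, with $n\ge2$, has a continuous primitive. (Subtracting a constant then makes the primitive vanish at $0$.)

We use the usual smoothing argument for continuous cocycles (cf.~\cite{Mo}). Let $\kappa$ be a smooth probability density with compact support in $(0,\infty)$. Integrating $(\partial c)(x_1,\dots,x_n,y)=0$ against $\kappa(y)$ shows that $c$ is cohomologous to
\[
c_1(x):=\int c(x_1,\dots,x_{n-1},y)\big(\kappa(y-x_n)-\kappa(y)\big)\,dy.
\]
This function vanishes at $x_n=0$ and has a continuous derivative $c_1'$ in its last variable. Set
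\[
b(x_1,\dots,x_{n-1}):=\int_0^{x_{n-1}}c_1'(x_1,\dots,x_{n-2},t,0)\,dt.
\]
Differentiating $(\partial c_1)(x_1,\dots,x_n,y)=0$ at $y=0$ shows that $\partial b+(-1)^nc_1$ has zero derivative in $x_n$. It also vanishes at $x_n=0$. Hence $c_1=(-1)^{n+1}\partial b$.

For general $\mA$, consider the maps $\w\mapsto\w(a)\xi$, where $a\ge0$ and $\xi$ is a weight. They factor through the weights on $\C$, so they induce zero on $\pi^q\sP_\mA$. They also span all linear endomorphisms of the space of self-adjoint functionals. Thus $\id+\varphi=\chi$, where $\varphi$ and $\chi$ are finite sums of such maps. Lemma~\ref{lem:additive} gives $\id^*=\chi^*-\varphi^*=0$ on $\pi^q\sP_\mA$.
\end{proof}

\section{A Gleason theorem in every degree}\label{sec:gleason}

We now restrict to orthogonal sums. We first show that cocycles which transform quadratically under unitaries are coboundaries. We then show that a cocycle which extends over a large ancilla is cohomologous to one of this kind.

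\begin{notation}[Unitaries and Hermitian forms]
Fix $f:\mB\to\mA$. The unitary group $G$ of $\mB$ acts on weights by $\rho_{u\cdot\w}:=f(u)\rho_\w f(u)^*$, and hence on $f$-orthogonal families. Let $V$ be the real vector space of Hermitian quadratic forms $b\mapsto\phi[b]$ on the complex vector space $\mB$. The group $G$ acts on $V$ by $(u\phi)[b]:=\phi[bu]$, and we fix an invariant Euclidean norm. Let $\sG(J)$ be the space of continuous, homogeneous, $G$-equivariant functions from $f$-orthogonal $J$-indexed families to $V$.
\end{notation}

A Hermitian form is given by an operator on $\mB$ with its Hilbert--Schmidt inner product. The form is fixed by $u$ iff this operator commutes with right multiplication by $u$. Therefore:
\begin{equation}\label{eq:span}
\text{a form fixed by a set of unitaries is fixed by every unitary in their linear span.}
\end{equation}

\begin{proposition}[Equivariant quadratic cocycles are coboundaries]\label{prop:equivariant}
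We have $\pi^q\sG=0$ for all $q\ge1$.
\end{proposition}

\begin{proof}
\emph{Step 1: filtering by rank.} Define the rank of a family with sum $\w$ to be the trace of the support of $\w\circ f$. The $f$-orthogonal families of rank at most $r$ form a closed $G$-invariant cone that is stable under partial maps. Let $\sG_r$ be defined like $\sG$, but on these families. Then $\sG_0=0$, and $\sG_r=\sG$ for large $r$. Restriction $\sG_r\to\sG_{r-1}$ is surjective, by Tietze's theorem and averaging over $G$. So it suffices to prove that its kernel $\sK$ has $\pi^q\sK=0$ for $q\ge1$.

A partial map either preserves the sum of an $f$-orthogonal family or lowers its rank. Regard elements of $\sK$ as functions on families whose sum lies in the compact space $\Omega$ of states of rank at most $r$. Then multiplication by a continuous $G$-invariant function of the sum is an endomorphism of $\sK$.

\emph{Step 2: the decompositions of one state.} Fix $\w\in\Omega$ of rank $r$. Let $p$ be the support of $\w\circ f$, and set
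\[
\mC:=\{b\in p\mB p\;:\;f(b)\rho_\w=\rho_\w f(b)\}.
\]
This is a $C^*$-algebra with unit $p$. The $f$-orthogonal families with sum $\w$ correspond to the partitions $p=\sum_sp_s$ into projections of $\mC$. Indeed, $p_s$ is the support of $\w_s\circ f$, and $\rho_{\w_s}=f(p_s)\rho_\w$. The stabilizer of $\w$ in $G$ is the unitary group of $\mC\oplus p^\perp\mB p^\perp$.

Choose matrix units for $\mC$, with diagonal projections $e_1,\dots,e_m$. Let $G_0$ be the unitary group of $\bigoplus_k\C e_k\oplus p^\perp\mB p^\perp$. Let $\Sigma$ be the finite group of permutation matrices of $\mC$, extended by $p^\perp$. For $\sigma\in J^m$, let $x_\sigma$ be the family given by $p_s=\sum_{\sigma_k=s}e_k$. Every $f$-orthogonal family with sum in the orbit $G\w$ is conjugate to some $x_\sigma$. Two families $x_\sigma$ and $x_{\sigma'}$ are conjugate iff $\sigma'\in\Sigma\sigma$. The stabilizer of $x_\sigma$ is the unitary group of $\bigoplus_sp_s\mC p_s\oplus p^\perp\mB p^\perp$. This algebra is spanned by $G_0\Sigma_\sigma$, where $\Sigma_\sigma$ is the stabilizer of $\sigma$.

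By~\eqref{eq:span}, evaluation at the $x_\sigma$ is therefore a bijection from the $G$-equivariant $V$-valued functions on families with sum in $G\w$ onto the $\Sigma$-equivariant functions $J^m\to V^{G_0}$. All the former functions are continuous, since their domain consists of finitely many compact orbits. Moreover, evaluation is a morphism of $\Gamma$-modules $\sK\to\st_m\otimes V^{G_0}$, because a partial map that is undefined on an entry of $\sigma$ lowers the rank of $x_\sigma$.

\emph{Step 3: gluing.} Let $c\in Q^q\sK$ be a non-zero cocycle. By Step~2, Lemma~\ref{lem:atoms}, and averaging over $\Sigma$, it has an equivariant primitive over $G\w$ of norm at most $\|c\|$. Extend this primitive by zero to the families of lower rank, and then continuously to all families over $\Omega$ with the same bound. Average over $G$ and apply~\eqref{eq:idempotent}. The result is an element $b_\w\in Q^{q-1}\sK$ with $\|b_\w\|\le3^q\|c\|$, such that $c-db_\w$ vanishes over $G\w$. For $\w$ of rank less than $r$, the element $b_\w:=0$ has the same properties.

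By compactness, $|c-db_\w|<\frac12\|c\|$ on all families whose sum lies in some invariant neighbourhood of $\w$ in $\Omega$. Choose a finite invariant partition of unity subordinate to these neighbourhoods, and use it to combine the $b_\w$. By Step~1, this gives $b\in Q^{q-1}\sK$ with
\[
\|b\|\le3^q\|c\|\qquad\text{and}\qquad\|c-db\|\le\tfrac12\|c\|.
\]
Repeat with the cocycle $c-db$. The sum of the successive corrections converges to a primitive of $c$.
\end{proof}

The next proof combines Naimark dilation with Busch's observation that Gleason's theorem becomes elementary once projections are replaced with effects~\cite{Bu}.

\begin{theorem}[A Gleason theorem in every degree]\label{thm:gleason}
Let $f:\mB\to\mA$ be a $*$-homomorphism, let $K>2\dim\mB$, and let $\psi$ be a pure state on $\mM_K$. For every $q\ge1$, the map
\[
\pi^q\Oh_{f\otimes\id_{\mM_K}}\longrightarrow\pi^q\Oh_f
\]
induced by $\w\mapsto\w\otimes\psi$ is zero.
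\end{theorem}

\begin{proof}
Put $n:=\dim\mB$, and take $\psi$ to be the state of the first basis vector. Let $c\in Q^q\Oh_{f\otimes\id}$ be a cocycle, and write $\bar c(x):=c(x\otimes\psi)$. The unitaries $1\oplus v$, with $v\in\mM_{K-1}(\mB)$, fix every $\w\otimes\psi$. After averaging, which does not change $\bar c$, we may assume that $c$ is invariant under them.

Below, $\sim$ relates two families of cocycles in $Q^q\Oh_f$ whose difference has a primitive that depends norm-continuously on the parameters. Such a relation can be integrated over a compact set of parameters.

\emph{Step 1: dilations.} Let $U$ be a $K\times l$ matrix over $\mB$ with $U^*U=1$. Define a weight $U\cdot\w$ on $\mM_K(\mA)$ by the density $f(U)(\rho_\w\otimes1_l)f(U)^*$. Its pullback to $\mM_K(\mB)$ has density $U(\rho_{\w\circ f}\otimes1_l)U^*$. So this operation preserves orthogonality, and $x\mapsto c(U\cdot x)$ is a cocycle that depends continuously on $U$.

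Let $z=(z_1,\dots,z_l)\in\mB^l$ be the first row of $U$, and set $W_z:=\sum_k|z_k\rangle\langle z_k|$, a positive operator on the $n$-dimensional Hilbert space $\mB$. We claim that the cocycle depends only on $l$ and $W_z$. Two rows of length $l$ with the same $W_z$ differ by a scalar unitary matrix on the right, and such a matrix does not change $U\cdot\w$. If two isometries have the same first row, their remaining blocks $U'$ and $U''$ satisfy $U'^*U'=U''^*U''$. Hence $U''=vU'$ for a unitary $v\in\mM_{K-1}(\mB)$, and the invariance of $c$ proves the claim. We denote the cocycle by $c_{l,W}$.

There is a linear map $\mu$ with $\mu(W_z)=\sum_kz_kz_k^*$. The set
\[
\mathcal W:=\{W\ge0\;:\;\mu(W)\le1\}
\]
is compact and convex, and it has non-empty interior among the self-adjoint operators. If $W_z\in\mathcal W$ and $l<K$, then stacking $z$, $(1_l-z^*z)^{1/2}$, and rows of zeros gives an isometry that depends continuously on $z$. Every $W\in\mathcal W$ comes from a row of length $n$ that depends continuously on $W$, namely the columns of $W^{1/2}$.

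If $U=(U_1\ U_2)$ is split into two groups of columns, then $(U_1\cdot x,U_2\cdot x)$ is an $(f\otimes\id)$-orthogonal family, and $U\cdot x=U_1\cdot x+U_2\cdot x$. Lemma~\ref{lem:additive} gives
\begin{equation}\label{eq:sum}
c_{l+l',\,W_z+W_{z'}}\sim c_{l,W_z}+c_{l',W_{z'}}\qquad\text{whenever } l+l'<K\text{ and }W_z+W_{z'}\in\mathcal W.
\end{equation}
Set $a(W):=c_{n,W}-c_{n,0}$. Since $2n<K$, we can expand $c_{2n,W+Y}$ in two ways by~\eqref{eq:sum}. This yields
\begin{equation}\label{eq:cauchy}
a(W+Y)\sim a(W)+a(Y)\qquad\text{for }W,Y\ge0\text{ with }W+Y\in\mathcal W.
\end{equation}

\emph{Step 2: linearization.} Let $\kappa$ be a smooth probability density supported in the interior of $\frac12\mathcal W$, and let $\nabla_W\kappa$ be its derivative in the direction $W$. Define a linear map with values in cocycles by
\[
\Lambda(W):=-\int a(Y)\,\nabla_W\kappa(Y)\,dY.
\]
For $W\in\frac12\mathcal W$, we have
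\[
a(W)\sim\int\big(a(W+Y)-a(Y)\big)\kappa(Y)\,dY
=-\int_0^1\!\!\int a(tW+Y)\,\nabla_W\kappa(Y)\,dY\,dt\sim\Lambda(W).
\]
The first relation is~\eqref{eq:cauchy}. The equality comes from differentiating $\int a(Y)\kappa(Y-tW)\,dY$ in $t$. The last relation uses~\eqref{eq:cauchy} and $\int\nabla_W\kappa=0$. Since $a(W)\sim2a(W/2)$, it follows that $a(W)\sim\Lambda(W)$ on all of $\mathcal W$.

\emph{Step 3: averaging.} For $u\in G$, regarded as a row of length one, $c_{1,W_u}(x)=\bar c(u\cdot x)$. Expanding $c_{n+1,W_u}$ in two ways gives $c_{1,W_u}\sim c_{1,0}+a(W_u)$. Pick a state $\tau$ on $\mB$, and define the linear map $\Lambda'(W):=\Lambda(W)+\tau(\mu(W))\,c_{1,0}$. Since $\mu(W_u)=1$,
\begin{equation}\label{eq:quadratic}
\big(x\mapsto\bar c(u\cdot x)\big)\sim\Lambda'(W_u)\qquad\text{for }u\in G.
\end{equation}
Using the Haar probability measure, set
\[
\phi(x)[b]:=\int_G\Lambda'(W_{bu})(u^{-1}\cdot x)\,du\qquad\text{for }b\in\mB.
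\]
This is a Hermitian form in $b$ and a cocycle in $x$. The substitution $u\mapsto vu$ gives $\phi(v\cdot x)[b]=\phi(x)[bv]$, so $\phi\in Q^q\sG$. Pulling~\eqref{eq:quadratic} back along $u^{-1}$ and integrating shows that $\bar c$ is cohomologous to $x\mapsto\phi(x)[1]$. The latter is a coboundary by Proposition~\ref{prop:equivariant}.
\end{proof}

\begin{remark}[Degree zero]
For $q=0$, the relation $\sim$ is equality, and the proof gives $\bar c(u\cdot\w)=\phi(\w)[u]$. When $f$ is the identity of a matrix algebra and $\w$ is pure, this says that the frame function $\bar c$ is quadratic. That is the conclusion of Gleason's theorem~\cite{Gl}, obtained here under the stronger hypotheses of continuity and spare dimensions.
\end{remark}

\section{Characterizing entropy in all degrees}\label{sec:main}

The modules $\sP_f$, $\sO_f$, and $\Oh_f$ depend on $f$ in the same way as $\sD(f)$ does. For a diagram $\mA$ on $\mI$, they therefore form natural systems of $\Gamma$-modules.

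\begin{notation}[Total cohomology]
For a natural system $\sF$ of $\Gamma$-modules, let $\HH^*(\sF)$ be the total cohomology of the first-quadrant double complex $C^p(\mI;Q^q\sF)$. Its two spectral sequences give the following facts.
\begin{enumerate}[(i)]
\itemsep0pt
\item If $H^*(\mI;\pi^q\sF)=0$ for all $q\ge1$, then inclusion induces $H^*(\mI;\pi^0\sF)\cong\HH^*(\sF)$.
\item If $H^*(\mI;\sF(J))=0$ for all finite sets $J$, then $\HH^*(\sF)=0$. This uses that $Q^q\sF$ is a direct summand of $\sF(\{0,1\}^q)$.
\end{enumerate}
\end{notation}

\begin{lemma}[With homogeneity, one obtains information cohomology]\label{lem:hom}
If $\mA$ has ancillas, then the natural map $\Hinf^*(\mA)\to\HH^*(\Oh)$ is an isomorphism.
\end{lemma}

\begin{proof}
By~(i), it suffices to apply Lemma~\ref{lem:ancilla} to $\sN:=\pi^q\Oh$ for each $q\ge1$. Given $m$, choose ancillas with $K>2\dim\mA_i$ for all $i$ in $\mI_m$. For $g:i\to j$, let $r$ be induced by $\w\mapsto\w\otimes\psi^1_j$. It is natural because the states $\psi^1_j$ are compatible. The first composite in Lemma~\ref{lem:ancilla} is the identity because $\w\otimes\psi^1_j$ restricts to $\w$.

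For the second composite, use $\mE_g$ to write $\mE_j\cong\mE_i\otimes\mE'$. The state $\psi^1_j$ has the pure marginal $\psi^1_i$, so it is a product $\psi^1_i\otimes\psi'$. The second composite therefore factors as
\[
\pi^q\Oh_{\mA_g\otimes\mE_g}\longrightarrow\pi^q\Oh_{\mA_g\otimes\id_{\mE_i}}\longrightarrow\pi^q\Oh_{\mA_g}.
\]
The matrix algebra $\mE_i$ has size at least $K$, so the last arrow is zero by Theorem~\ref{thm:gleason}.
\end{proof}

\begin{lemma}[Without homogeneity, one obtains linear cohomology]\label{lem:inhom}
If $\mA$ has ancillas, then the natural map $\Hlin^*(\mA)\to\HH^*(\sO)$ is an isomorphism.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:cone} and~(i) give $\Hlin^*(\mA)\cong\HH^*(\sP)$. Restriction $\sP\to\sO$ is surjective by Tietze's theorem. Its kernel $\sN$ consists of the functions that vanish on orthogonal families. By~(ii), it remains to show that $H^*(\mI;\sN(J))=0$ for $J=\{1,\dots,K\}$. Apply Lemma~\ref{lem:ancilla} with
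\[
(rc)\big((\w_s)_{s\in J}\big):=c\big((\w_s\otimes\psi^s_j)_{s\in J}\big).
\]
The family on the right has the same restriction to $\mA_j$ as the family on the left. So $r$ maps $\sN(\nu_jg)(J)$ to $\sN(g)(J)$, and the first composite is the identity. The family on the right is always $\mA_{Tg}$-orthogonal, because the states $\psi^s_i$ are mutually orthogonal. So the second composite is zero.
\end{proof}

\begin{theorem}[Information cohomology in all degrees]\label{thm:main}
Let $\mA$ be a diagram of finite-dimensional $C^*$-algebras that has ancillas. For every $n\ge0$, the map
\[
\Hlin^n(\mA)\oplus\Hlin^{n-1}(\mA)\longrightarrow\Hinf^n(\mA),\qquad([a],[b])\longmapsto[a+\Delta S^b]
\]
is well defined and is an isomorphism.
\end{theorem}

\begin{proof}
Define an endomorphism $\Theta$ of $\sO$ by $(\Theta c)(x):=c(2x)-2c(x)$, and let $\sO'$ be its kernel. To see that $\Theta$ is surjective, write a given function as $c_0+c_1$, where $c_0$ has compact support and $c_1$ vanishes near $0$. A preimage is
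\[
x\longmapsto-\sum_{k\ge0}2^{-k-1}c_0(2^kx)+\sum_{k\ge1}2^{k-1}c_1(2^{-k}x).
\]
The first series converges uniformly, and the second is locally finite.

The operator $\Theta$ annihilates linear cochains. By Lemma~\ref{lem:inhom}, it therefore acts as zero on $\HH^*(\sO)$. The long exact sequence of $0\to\sO'\to\sO\xrightarrow{\Theta}\sO\to0$ breaks into short exact sequences
\[
0\longrightarrow\Hlin^{n-1}(\mA)\xrightarrow{\ \beta\ }\HH^n(\sO')\longrightarrow\Hlin^n(\mA)\longrightarrow0.
\]
The inclusion of linear cochains in $\sO'$ splits them. To compute the connecting map $\beta$, let $b$ be a linear $(n-1)$-cocycle. Equation~\eqref{eq:scaling} gives $\Theta S^b=-(2\log2)\,b$. Also $dS^b=0$, since $S^b$ is additive on orthogonal pairs. By Lemma~\ref{lem:weighted},
\[
\beta[b]=\frac{(-1)^n}{2\log2}\,[\Delta S^b].
\]
Hence $([a],[b])\mapsto[a+\Delta S^b]$ is an isomorphism onto $\HH^n(\sO')$.

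The inclusion $\Oh\subseteq\sO'$ has the natural retraction $c\mapsto\int_0^12^{-t}c(2^t\,\cdot\,)\,dt$. Together with Lemma~\ref{lem:hom}, this shows that $\Hinf^n(\mA)\to\HH^n(\sO')$ is injective. It is also surjective, because every cocycle $a+\Delta S^b$ lies in $C^n(\mI;\sD)$. The theorem follows.
\end{proof}

\begin{physics}[Entropy as an anomaly of scaling]
An ancilla can record which member of an ensemble was prepared, and this makes any ensemble orthogonal. That is why only expectation values survive in Lemma~\ref{lem:inhom}. In particular, on unnormalized weights the entropy change is a coboundary, namely that of $-\tr(\rho\log\rho)$. This primitive is additive on orthogonal sums, but under rescaling it picks up an expectation value. Theorem~\ref{thm:main} says that this failure of homogeneity is the only source of non-linear classes in any degree.
\end{physics}

\begin{corollary}[Entropy is the only class of positive degree]\label{cor:vanishing}
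For the category of all finite-dimensional $C^*$-algebras, and for the finite regions of an infinite system of qubits (Example~\ref{ex:diagrams}~(a) and~(c)),
\[
\Hinf^0=\R,\qquad\Hinf^1=\R\cdot[\Delta S^1],\qquad\Hinf^n=0\quad\text{for all }n\ge2,
\]
and the class of the entropy change $\Delta S^1$ is non-zero. For algebras under $\mathcal R$ (Example~\ref{ex:diagrams}~(b)), both $\Hinf^0$ and $\Hinf^1$ are isomorphic to the self-adjoint part of $\mathcal R$, and the higher cohomology vanishes.
\end{corollary}

\begin{proof}
Each of these categories has an initial object $o$. Inserting $o$ at the start of a chain is a contraction of the linear complex in positive degrees. In degree zero, $\Hlin^0$ is the self-adjoint part of $\mA_o$.
\end{proof}

\begin{corollary}[Functorial characterizations of quantum entropy]
In Example~\ref{ex:diagrams}~(a) or~(c), let $H$ be a continuous orthogonally affine functor such that $H_{\C\to\mA_i}$ vanishes on pure states for all $i$. Then there is a $\gamma\in\R$ with $H_f(\w)=\gamma\big(S(\w)-S(\w\circ f)\big)$ for all morphisms $f$ of the diagram and all states $\w$.
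\end{corollary}

\begin{proof}
By Corollary~\ref{cor:vanishing}, $H=\gamma\,\Delta S^1+\delta F$ with $F_i\in\sD(\id_{\mA_i})$. After subtracting a constant, $F$ vanishes on the initial object. Then $F_i=H_{\C\to\mA_i}-\gamma S$ vanishes on pure states. Every state is a mixture of mutually orthogonal pure states, so $F_i=0$.
\end{proof}

Case~(a) is the main theorem of~\cite{Pa}, whose positivity axiom amounts to $\gamma\ge0$. Case~(c) shows that partial traces among qubits already determine the entropy.

\begin{corollary}[Higher classes from topology]
For qubits over a finite simplicial complex $X$ (Example~\ref{ex:diagrams}~(d)),
\[
\Hinf^n\cong H^n(X;\R)\oplus H^{n-1}(X;\R)\cong H^n(X\times S^1;\R).
\]
\end{corollary}

\begin{proof}
The regions are the faces of a simplicial complex $\widetilde X$. The projection $\widetilde X\to X$ is a homotopy equivalence, since its composite with the section $v\mapsto(v,1)$ is contiguous to the identity. Expanding observables in Pauli strings splits the linear complex into a product with one factor for each string. The identity string contributes $H^*(\widetilde X;\R)$. A string with support $R\ne\varnothing$ contributes the cohomology of $\widetilde X$ relative to the subcomplex of faces not containing $R$. Up to a shift, this is the reduced cohomology of the link of $R$. That link is a cone, with apex any qubit outside $R$ that lies over a vertex of $\bar R$. Hence $\Hlin^*\cong H^*(X;\R)$, and Theorem~\ref{thm:main} applies.
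\end{proof}

\begin{example}[The theorem fails without ancillas]
Take the four subsets of a pair of qubits. Then $\Hlin^0=\R$ and $\Hlin^1=0$. Let $F$ be any continuous function of two-qubit states that vanishes on separable states, and extend it by zero to the three smaller regions. Two states with orthogonal marginals on one qubit are product states, so their mixtures are separable. Hence $\delta F$ is a continuous orthogonally affine functor. If its class is zero, then $F$ itself lies in $\sD(\id_{\mM_4})$. By Gleason's theorem, $F$ is then affine, and so $F=0$. Thus $\Hinf^1$ is infinite-dimensional, and every continuous entanglement measure that vanishes on separable states, but not identically, gives a non-zero class.
\end{example}

\begin{remark}[Other degrees of homogeneity]
Fix $\alpha>0$ with $\alpha\ne1$, and replace the coefficients on the right of~\eqref{eq:affine} with $\lambda^\alpha$ and $(1-\lambda)^\alpha$, as for Tsallis entropy. Theorem~\ref{thm:gleason} and Lemma~\ref{lem:hom} hold verbatim for functions that are homogeneous of degree $\alpha$. The operator $c\mapsto c(2\,\cdot\,)-2^\alpha c$ is still surjective on $\sO$, but it now acts invertibly on $\Hlin^*$. So, for a diagram with ancillas, the resulting cohomology vanishes in every degree.
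\end{remark}

\begin{remark}[A brief history and comparison with other cohomologies of entropy]
Shannon entropy appears as a $2$-cocycle in the work of Cathelineau~\cite{Ca} and Kontsevich~\cite{Ko}. In our language, their cocycle has degree one in the cubical direction. The double complex of this section exchanges it for a $1$-cocycle in the categorical direction, which is the functor of~\cite{BFL,Pa}.

Baudot and Bennequin~\cite{BaBe} and Vigneaux~\cite{Vi} use cochains $\varphi[Y_1|\cdots|Y_n]$ on tuples of random variables, with a differential that involves conditioning. On a chain of successively finer variables $Y_0,\dots,Y_n$, set
\[
c(Y_0,\dots,Y_n;P):=\sum_yP(Y_0=y)\;\varphi[Y_1|\cdots|Y_n]\big(P(\,\cdot\mid Y_0=y)\big).
\]
For continuous cochains on full probability simplices, this is a chain map into our complex for the corresponding diagram of commutative algebras. It sends Shannon entropy to the entropy change. Orthogonal affinity is thus the feature of conditioning that still makes sense when $\mA_0$ is non-commutative. We do not claim that this map is an isomorphism on cohomology. The quantum complex of~\cite{BaBe}, built from compatible measurements, is also different from ours, and we do not compute it.

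Some higher classes in the classical theory are studied in~\cite{LKS}. Other cohomological approaches to entanglement are developed in~\cite{Ma,Ra}. To our knowledge, no earlier work determines a non-commutative information cohomology of the present kind in any degree above one. Recent axiomatic results, such as those of Bayeh and Kornell for an adjusted entropy~\cite{BK} and of Longo for relative entropy~\cite{Lon}, characterize a single quantity. Affinity on locally orthogonal mixtures also occurs in Horodecki's criterion for entanglement monotones~\cite{Ho}, and the functions $\tr(b\,\eta(\rho))$ are the weighted entropies of Suhov and Zohren~\cite{SZ}.

Finite-dimensionality is used in Section~\ref{sec:gleason}, through the compactness of unitary groups and the decomposition of states into indecomposable parts. We do not know the corresponding result for general von~Neumann algebras.
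\end{remark}

\addcontentsline{toc}{section}{\numberline{}Bibliography}
\end{document}
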